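# Conditional Gradient for General Convex Sets with a Linear Rate Governed by the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Known linear rates for Frank-Wolfe methods on general domains involve either the ambient dimension or a geometric "condition number", such as the pyramidal width or the constant $H_s$ of Bashiri and Zhang (2017). These constants can be arbitrarily bad, and they are meaningful only for polytopes. We show that they can be replaced by the *statistical dimension* $\delta$ of the tangent cone at the optimum. Consider any compact convex set and a smooth convex objective with quadratic growth around its unique minimizer and condition number $\kappa$. Our method needs $O(\kappa(1+\delta)\log\frac1\epsilon)$ linear minimizations and evaluates gradients only at feasible points. The number $\delta$ is intrinsic, is at most the dimension, and cannot increase when constraints satisfied by the optimum are added. With a trace penalty, the method solves problems with a rank-$r$ optimum over *any* compact convex set of $q\times q$ positive semidefinite matrices in $O(\kappa rq\log\frac1\epsilon)$ calls, without strict complementarity. For bounded $\kappa$ and high accuracy, both bounds are optimal in the worst case, even among randomized algorithms (the second for $2\le r\le q/2$).

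## 1 Introduction

The Frank-Wolfe algorithm [FW, 2, 3] accesses its feasible region only through a linear minimization oracle (LMO). Its general rate is $O(1/\epsilon)$, and much work has gone into finding which property of the region yields a linear rate with a good constant.

On polytopes, [4, 5] proved linear rates that depend on global quantities such as the pyramidal width (Pw), later identified with the facial distance [6]. For simplex-like polytopes, [7] obtained a rate that improves with the sparsity of the optimum. Bashiri and Zhang [1] extended this to all polytopes through a constant $H_s$, where $s$ is the number of vertices needed to represent the optimum. Recently [8] removed their extra dimension factor for polytopes in standard form, obtaining $O(\kappa(d^*+1)D^2\log\frac1\epsilon)$ calls. Here $d^*$ is the dimension of the optimal face, and $D$ is the diameter after the smallest positive vertex slack is scaled to one. Other dimension-friendly rates need strict complementarity [9] or a particular domain, such as the trace-norm ball or the spectrahedron [10, 11].

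The constants available for general polytopes have drawbacks, which [1] points out for $H_s$. It changes with the representation of the polytope, it blows up when vertices come close to facets, and it is infinite for curved sets. The pyramidal width and the normalized diameter can also deteriorate without bound in fixed dimension. Cutting-plane methods avoid such constants but pay for the ambient dimension $n$. With only feasible first-order queries, the recent bound of [12] is $O(n^2\log n\log\frac n\epsilon)$ LMO calls, and it also covers nonsmooth objectives. It does not benefit from a sparse or low-rank solution.

| Domain | PFW [7] | LJ [5] | AFW-2 [1] | This paper |
|---|---|---|---|---|
| $[0,1]^n$ | $ns$ | $n^2$ | $n^2s$ | $n$ |
| $\{x\in[0,1]^n:\mathbf 1^\top x\le k\}$ | × | $k\,\mathrm{Pw}^{-2}$ | $k^2\min(sk,n)$ | $1+\Vert x^*\Vert_0\log n$ |
| polytope with $N$ vertices | × | $D^2\mathrm{Pw}^{-2}$ | $D^2nH_s$ | $\min(n,\ D^2H_s\log N)$ |
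| compact convex subset of $\mathbb S^q_+$ | × | × | × | $rq$ |
| any compact convex set | × | × | × | $1+\delta$ |

Table 1: Oracle calls, to be multiplied by $\kappa\log\frac1\epsilon$. The three earlier bounds are as reported in [1], and × means that no rate applies. The second and fourth rows use a linear penalty (Example 1 and §4).

Our goal is a single measure that is intrinsic, applies to every convex set, and is small for structured solutions. We make three contributions.

First, we show that the statistical dimension $\delta$ of the tangent cone is such a measure (Theorem 1). This quantity governs the number of Gaussian measurements in convex recovery [13, 14], and it has been used to control the conditioning of random least-squares objectives [15]. Here the problem is deterministic, and $\delta$ counts oracle calls. The algorithm needs no description of the domain and no away-oracle.

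Second, we prove an inequality for Gaussians restricted to polyhedra (Lemma 1). It bounds both the displacement of the centroid and the growth of measure under dilation, with no reference to $n$. It replaces the volume scaling used in cutting-plane proofs.

Third, we determine the worst-case LMO complexity of low-rank optimization over arbitrary compact convex sets of positive semidefinite matrices. For bounded $\kappa$, $2\le r\le q/2$ and high accuracy, it is $\Theta(rq\log\frac1\epsilon)$ (§4).

Several ingredients are borrowed. Querying a centroid is the classical center-of-gravity method; see [16]. Alternating between descent over stored atoms and oracle calls, while shrinking a gap estimate, follows blended conditional gradients [17]. Searching over directions and reusing old atoms to save a logarithm appear in [12, 18]. A geometrically decreasing penalty is standard in homotopy methods [19].

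Our results concern oracle complexity. Unlike [1, 7, 8], the method stores its atoms, and its iterations are much more expensive.

## 2 Preliminaries and Algorithms

We solve $\min_{x\in\mathcal P}f(x)$, where $\mathcal P\subset\mathbb R^n$ is compact and convex with diameter at most $D$. Norms are Euclidean unless marked otherwise. The oracle $\mathrm{LMO}(w)$ returns any minimizer of $\langle w,\cdot\rangle$ over $\mathcal P$. The function $f$ is convex, its gradient is $\beta$-Lipschitz on $\mathcal P$, and its minimizer $x^*$ satisfies

$$h(x):=f(x)-f(x^*)\ge\tfrac\alpha2\|x-x^*\|^2\qquad\forall x\in\mathcal P.\tag{1}$$

Strong convexity implies (1). We take $0<\alpha\le\beta$, write $\kappa=\beta/\alpha$, and assume that $\alpha,\beta,D$ are known.

Throughout, $\xi$ is a standard Gaussian vector and $\gamma_b$ is the law of $\xi+b$. The projection onto a closed convex set $A$ is $\Pi_A$. For a distribution with mean $\bar w$ and covariance $\Sigma$, we call $w$ *central* if $\|\Sigma^{-1/2}(w-\bar w)\|\le\frac1{10}$. We use three standard facts.

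* **(F1)** Under a log-concave distribution, every closed halfspace containing a central point has mass at least $\frac1e-\frac1{10}>\frac14$. This combines Grünbaum's inequality with the bound $1$ on one-dimensional isotropic log-concave densities [20].
* **(F2)** Let $L$ be convex with nonempty interior. By Prékopa's theorem, $b\mapsto\log\gamma_b(L)$ is concave. Its gradient is $\bar w-b$ and its Hessian is $\Sigma-I$, where $\bar w,\Sigma$ are the mean and covariance of $\gamma_b$ conditioned on $L$. In particular $\Sigma\preceq I$.
* **(F3)** A $1$-Lipschitz function of $\xi$ has variance at most $1$. For any random variable, the mean and a median differ by at most the standard deviation.

Algorithm 1 takes a number $\nu\ge1$ and an optional *penalty direction* $p\in\mathbb R^n$. The basic method has $p=0$.

---

**Algorithm 1:** Gaussian-centroid Frank-Wolfe (**GFW**)

The following quantities always refer to the current value of $\Delta$:
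$$G=2^{-12}\sqrt{\alpha\Delta},\qquad\sigma=G/\sqrt\nu,\qquad F(x)=f(x)+256\,\sigma\langle p,x\rangle .$$

1. Set $\Delta\leftarrow\beta D^2$, $x_0\leftarrow\mathrm{LMO}(0)$, $y\leftarrow\mathrm{LMO}(\nabla F(x_0))$ and $Q\leftarrow\{y\}$.
2. If $9\Delta\le\epsilon$, return $y$.
3. Set $g\leftarrow\nabla F(y)$, $z\leftarrow\Pi_Q(y-g/\beta)$ and $\rho\leftarrow\langle g,y-z\rangle-\frac\beta2\|z-y\|^2$.
4. **Descent step.** If $\rho\ge G^2/(2\beta)$, set $y\leftarrow z$ and go to line 3.
5. **Query.** Let $w$ be a central point of $N(g+2\sigma p,\ \sigma^2I)$ conditioned on
$$K=\{u:\langle u,x-y\rangle\ge-\Delta\ \ \forall x\in Q\}.$$
Set $v\leftarrow\mathrm{LMO}(w)$ and $Q\leftarrow\mathrm{conv}(Q\cup\{v\})$.
6. **Reduction.** If $\langle w,v-y\rangle\ge-\Delta$, set $\Delta\leftarrow\Delta/4$. In either case go to line 2.

---

The method runs projected gradient descent on the hull $Q$ of the known atoms until progress stalls. The polyhedron $K$ consists of the linear objectives for which $y$ is nearly optimal among those atoms. A query either shows that $y$ is nearly optimal on $\mathcal P$, or removes a constant fraction of the Gaussian measure of $K$.

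Line 3 is a convex quadratic program over stored points. The set $K$ contains the ball of radius $\Delta/D$ about the origin, so line 5 is well defined. The exact centroid is central, which gives a deterministic method. A central point can also be found with high probability by polynomial-time log-concave sampling [16, 20]. Neither computation uses an oracle.

## 3 Analysis

### 3.1 An Intrinsic "Condition Number" of a Convex Set

Let $\mathcal N=\{w:\langle w,x-x^*\rangle\ge0\ \forall x\in\mathcal P\}$ be the cone of linear objectives minimized at $x^*$. Define

$$\delta(p):=\mathbb E\,\mathrm{dist}^2(\xi+p,\ \mathcal N),\qquad\delta:=\delta(0).\tag{2}$$

Let $\mathcal T$ be the closed cone generated by $\mathcal P-x^*$. Moreau's decomposition gives $\delta=\mathbb E\|\Pi_{\mathcal T}\xi\|^2$, which is the statistical dimension of $\mathcal T$ [14].

Several properties follow directly from (2).

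* We have $\delta\le n$, and $\delta$ is invariant under rigid motions and scaling.
* Replacing $\mathcal P$ by a convex subset containing $x^*$ enlarges $\mathcal N$, so $\delta(p)$ cannot increase.
* If $\langle p,\cdot\rangle$ is constant on $\mathcal P$, then $\delta(p)=\delta$.

The next property compares $\delta$ with the earlier constants. Deferred proofs are in Appendix A.

**Property 1.** *Let $\mathcal P$ be a polytope with $N$ vertices. Suppose that $x-x^*\in\mu\|x-x^*\|\,(\mathcal P-\mathcal P)$ for all $x\in\mathcal P$. Then $\delta\le\mu^2D^2(1+4\log N)$.*

This hypothesis is the mass-transfer bound behind earlier analyses. It is given with $\mu^2=H_s$ in [1, Lemma 1], with $\mu^2=d^*+1$ under the normalization of [8, Lemma 1], and with $\mu=1/\mathrm{Pw}$ in [6]. Up to the factor $\log N$, the number $\delta$ is therefore below all three resulting constants. It can be arbitrarily smaller.

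**Example 1.** Let $\mathcal P\subset\mathbb R^n_+$, $\lambda=\sqrt{2\log n}$ and $p=\lambda\mathbf 1$. The cone $\mathcal N$ contains every nonnegative vector that vanishes on the support of $x^*$. Since $\mathbb E(\xi_1-\lambda)_+^2\le e^{-\lambda^2/2}$, we get
$$\delta(p)\le\|x^*\|_0(1+2\log n)+1.$$
For subsets of the simplex this bounds $\delta$ itself. Adding constraints to the simplex can make $H_s$ and $1/\mathrm{Pw}$ as large as we please, while this bound stays fixed.

**Example 2.** Suppose $\mathcal P$ lies in a norm ball centered at the origin that has $x^*$ on its boundary. The width estimates of [13] give $\delta=O(\|x^*\|_0\log 2n)$ for the $\ell_1$ norm. For the trace norm on $q_1\times q_2$ matrices they give $\delta=O(\mathrm{rank}(x^*)(q_1+q_2))$. The algorithm does not need to know the norm, or the basis in which $x^*$ is sparse.

**Theorem 1.** *Under the assumptions of §2, let $\nu\ge\max\{1,\delta(p)\}$ and $0<\epsilon\le\beta D^2$. Then GFW returns a convex combination $y$ of oracle answers with $h(y)\le\epsilon$. It uses*
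$$O\Big(\kappa\,\nu\log\frac{2\beta D^2}\epsilon\Big)\ \text{LMO calls}\qquad\text{and}\qquad O\Big(\kappa\log\frac{2\beta D^2}\epsilon\Big)\ \text{gradients},$$
*and all gradients are taken at points of $\mathcal P$. The hidden constants are absolute.*

**Remark 1.** The value of $\delta(p)$ need not be known. Run GFW with $\nu=1,2,4,\dots$, stop each run at the budgets of Theorem 1, and keep the output with the smallest value of $f$. An $\epsilon$-solution is obtained within $O(\kappa(1+\delta(p))\log\frac{2\beta D^2}\epsilon)$ LMO calls.

### 3.2 A Dimension-Free Inequality for Restricted Gaussians

Dilating a set by $\lambda$ multiplies its volume by $\lambda^n$. For Gaussian measure, the next lemma replaces $n$ by a mean squared distance.

**Lemma 1.** *Let $L\subseteq\mathbb R^n$ be a polyhedron with nonempty interior and $0\in L$, and let $b\in\mathbb R^n$. Let $b+m$ be the mean of $\gamma_b$ conditioned on $L$, and put $\mathcal D=\frac{d}{d\lambda}\log\gamma_b(\lambda L)\big|_{\lambda=1}$. Then $\mathcal D\ge0$ and*
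$$\mathcal D+\|m\|^2\le4\Psi,\qquad\text{where }\ \Psi:=\mathbb E\,\mathrm{dist}^2\big(\xi+\tfrac12b,\ \tfrac14L\big).$$

*Proof.* Let $W$ follow the conditioned law, independently of $\xi$. For a smooth vector field $V$ with bounded derivative, the divergence theorem gives

$$\mathcal B(V):=\mathbb E\big[\mathrm{div}\,V(W)-\langle V(W),W-b\rangle\big]=\frac1{\gamma_b(L)}\int_{\partial L}\langle V,\mathbf n\rangle\,\varphi_b ,\tag{3}$$

where $\mathbf n$ is the outer normal and $\varphi_b$ is the density of $\gamma_b$. Differentiating $\gamma_b(\lambda L)=\lambda^n\int_L\varphi_b(\lambda w)\,dw$ shows that $\mathcal D=\mathcal B(\mathrm{id})$. This is nonnegative, because $0\in L$ implies $\langle w,\mathbf n\rangle\ge0$ on $\partial L$.

Let $R(x)=x-\Pi_{L/2}(x)$, which is $1$-Lipschitz. Define
$$H(w)=\mathbb E_\xi R(w+\xi-m),\qquad V(w)=w-m-H(w)=\mathbb E_\xi\Pi_{L/2}(w+\xi-m).$$
Since $2V(w)\in L$, we have $\langle V(w),\mathbf n\rangle\le\frac12\langle w,\mathbf n\rangle$ on $\partial L$. So (3) gives $\mathcal B(V)\le\mathcal D/2$. The constant field $-m$ has $\mathcal B(-m)=\|m\|^2$. By linearity,

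$$\tfrac12\mathcal D+\|m\|^2\le\mathcal B(H).\tag{4}$$

Put $X=W+\xi-m$. Gaussian integration by parts in $\xi$ gives $\mathbb E\,\mathrm{div}H(W)=\mathbb E\langle R(X),\xi\rangle$. Hence
$$\mathcal B(H)=\mathbb E\langle R(X),\ 2\xi+b-m-X\rangle .$$
For every $u\in L/4$, the projection inequality gives $\langle R(X),X\rangle\ge\|R(X)\|^2+\langle R(X),2u\rangle$. The integrand is therefore at most
$$2\big\langle R(X),\ \xi+\tfrac{b-m}2-u\big\rangle-\|R(X)\|^2\le\big\|\xi+\tfrac{b-m}2-u\big\|^2 .$$
Choosing $u=\Pi_{L/4}(\xi+b/2)$ yields $\mathcal B(H)\le2\Psi+\frac12\|m\|^2$. Substituting this into (4) proves the lemma. ∎

### 3.3 Analysis for GFW

Assume from now on that $\nu\ge\max\{1,\delta(p)\}$, and write $\pi(x)=\langle p,x-x^*\rangle$. Call $x\in\mathcal P$ *admissible* for the current $\Delta$ if
$$F(x)-F(x^*)=h(x)+256\,\sigma\pi(x)\le8\Delta .$$

**Lemma 2.** *Every admissible $x$ satisfies*
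$$G\|x-x^*\|\le\frac\Delta{800},\qquad-\frac\Delta{800}\le\sigma\pi(x)\le\frac\Delta{32},\qquad h(x)\le9\Delta,\qquad F(x)-F(x^*)\ge-\Delta.$$

At a query, before the new atom is added, we standardize the Gaussian by setting
$$a=g+\beta(z-y),\qquad L=\frac{K-a}\sigma,\qquad b=\frac{g-a}\sigma+2p,\qquad Z=\gamma_b(L).$$
Thus $Z$ is the measure of $K$ under the Gaussian of line 5. It will be our potential.

**Lemma 3.** *At a query with $y$ admissible, the following hold.*

*a) $\|a-g\|\le G$, $\ 2a\in K$, $\ L\supseteq K/(2\sigma)$, and $\mathrm{dist}(p,L/4)\le3\sqrt\nu$.*

*b) For every $\lambda\ge1$, the mean of $\gamma_b$ conditioned on $\lambda L$ is within $8\sqrt\nu$ of $b$, and $\gamma_b(\lambda L)\le\lambda^{64\nu}Z$.*

*c) $Z\ge\frac12\big(1+D\sqrt{\alpha/\Delta}\big)^{-64\nu}$.*

A *phase* is a maximal period during which $\Delta$ is constant.

**Lemma 4.** *The iterate $y$ is always admissible. Each phase has $O(\kappa)$ descent steps, and the sum of $\beta\|z-y\|/G$ over these steps is $O(\kappa)$.*

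The next lemma shows that most of the work spent on shrinking $K$ survives a change of $y$ or $\Delta$. This is why the rate has only one logarithm.

**Lemma 5.** *For two consecutive queries, with primes marking the second,*
$$\log Z'\le\log Z+O(\nu)\Big(1+\frac{\beta\|y'-y\|}{G'}\Big).$$

*Proof of Theorem 1.* There are at most $J=\lceil\log_4(9\beta D^2/\epsilon)\rceil$ phases before termination. By Lemmas 2 and 4, a returned point satisfies $h(y)\le9\Delta\le\epsilon$. After initialization, a new gradient of $f$ is needed only when a descent step is taken. So $O(\kappa J)$ gradients suffice.

Consider the first $T$ queries. Call a transition between consecutive queries *quiet* if it contains neither a reduction nor a descent step. By Lemma 4, all but $O(\kappa J)$ transitions are quiet.

In a quiet transition the Gaussian is unchanged, $K'\subseteq K$, and $\langle w,v-y\rangle<-\Delta$. Hence $K'$ misses the halfspace $\{u:\langle u-w,v-y\rangle\le0\}$, and (F1) gives $Z'\le\frac34Z$.

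By Lemmas 4 and 5, the other transitions together increase $\log Z$ by $O(\kappa\nu J)$. At the first query $Z\le1$. At the last query, Lemma 3c and $\Delta\ge4^{-J}\beta D^2$ give $\log Z\ge-O(\nu J)$. Therefore
$$\big(T-1-O(\kappa J)\big)\log\tfrac43\le O(\kappa\nu J),$$
so $T=O(\kappa\nu J)$. In particular, the algorithm terminates. ∎

## 4 Application to Low-Rank Semidefinite Optimization

### 4.1 Arbitrary Convex Subsets of the Semidefinite Cone

Equip the symmetric matrices $\mathbb S^q$ with the Frobenius norm, so that $n=q(q+1)/2$.

**Theorem 2.** *Under the assumptions of §2, let $\mathcal P\subset\mathbb S^q_+$ and $\mathrm{rank}(x^*)\le r$, where $r\ge1$. For $0<\epsilon\le\beta D^2$, GFW with $p=4\sqrt q\,I$ and $\nu=18rq$ finds an $\epsilon$-solution in $O(\kappa rq\log\frac{2\beta D^2}\epsilon)$ LMO calls.*

*Proof.* This is the usual width calculation of low-rank recovery [13]. The cone $\mathcal N$ contains all positive semidefinite matrices supported on $\ker x^*$. In an eigenbasis of $x^*$, the entries of $\xi+p$ outside the kernel block have expected squared norm at most $rq+16rq$.

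Let $\xi_0$ be the kernel block of $\xi$, if there is one. The function $\lambda_{\max}(-\xi_0)$ is $1$-Lipschitz and has mean at most $\sqrt{2q}$ [21]. By Gaussian concentration, the negative part of $\xi_0+4\sqrt qI$ has expected squared norm at most
$$q\,\mathbb E\big(\lambda_{\max}(-\xi_0)-4\sqrt q\big)_+^2\le2qe^{-2q}\le1 .$$
So $\delta(p)\le18rq$, and Theorem 1 applies. ∎

The bound involves no eigenvalue gap, interior point or complementarity condition.

### 4.2 Tightness of the Rates

On the spectrahedron itself, the dimension can be avoided [11]. The next theorem shows that on general sets it cannot.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Consider randomized algorithms that know $f$, which is a quadratic with $\alpha=\beta=1$, and access $\mathcal P$ only through an LMO. Require them to output a feasible $\epsilon$-solution with probability at least $2/3$ whenever $\mathcal P$ is in the stated class and has diameter at most $D$.*

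*a) Let $d\ge2$ and $D^2/\epsilon\ge d^C$. On compact convex subsets of $\mathbb R^d$, all of which have $\delta\le d$, at least $c\,d\log(D^2/\epsilon)$ calls are needed in the worst case.*

*b) Let $2\le r\le q/2$ and $D^2/\epsilon\ge q^C$. On compact convex subsets of $\mathbb S^q_+$ with $\mathrm{rank}(x^*)\le r$, at least $c\,rq\log(D^2/\epsilon)$ calls are needed in the worst case.*

Part a) transfers the classical lower bound for nonsmooth minimization to LMOs. Part b) needs a further idea. Suppose we embedded a hard set by $U\mapsto\binom IU\binom IU^\top$. A linear query could then minimize a quadratic in $U$, which would solve the problem at once. We instead place the hard set in an affine slice of the cone, and spend one unit of rank on a random direction that hides the optimum.

## 5 Future Work

Theorem 3 settles the worst-case dependence on $\delta$ and on $rq$ for bounded $\kappa$. We have not determined whether $\kappa$ must multiply the whole bound. Nor is $\delta$ sharp on every instance: for a ball with the optimum at its center, $\delta=n$, although plain FW has a dimension-free linear rate. Finally, we have not optimized the constants or tested GFW numerically. A version with cheap iterations and the small memory of decomposition-invariant methods would be valuable.

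## A Proofs

*Proof of Property 1.* By hypothesis and closedness, every vector of $\mathcal T$ with norm at most $1$ lies in $\mu(\mathcal P-\mathcal P)$. Hence $\|\Pi_{\mathcal T}\xi\|\le\mu\max\langle\xi,v-v'\rangle$, where the maximum is over the $N^2$ pairs of vertices. This maximum is nonnegative and has mean at most $2D\sqrt{\log N}$. By (F3) its variance is at most $D^2$. ∎

*Proof of Lemma 2.* Jensen's inequality gives $\mathrm{dist}(p,\mathcal N)\le\sqrt\nu$, so $\sigma\pi(x)\ge-G\|x-x^*\|$. Put $t=\|x-x^*\|\sqrt{\alpha/\Delta}$. Then (1) and admissibility give
$$t^2/2\le h(x)/\Delta\le8+t/16 .$$
Hence $t\le5$, $h(x)\le9\Delta$, and $G\|x-x^*\|=2^{-12}t\Delta\le\Delta/800$. The last bound gives the lower bound on $\sigma\pi(x)$. The two remaining claims follow from $h(x)\ge0$. ∎

*Proof of Lemma 3.* Optimality of $z$ means that $\langle a,x-z\rangle\ge0$ for all $x\in Q$. Taking $x=y$ shows that, at every execution of line 3,

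$$\rho\ge\tfrac\beta2\|z-y\|^2.\tag{5}$$

At a query $\rho<G^2/(2\beta)$, so $\|a-g\|=\beta\|z-y\|\le G$. For $x\in Q$,
$$\langle a,x-y\rangle\ge\langle a,z-y\rangle\ge-\rho\ge-\Delta/2 .$$
Thus $2a\in K$. By convexity $a+K/2\subseteq K$, so $L\supseteq K/(2\sigma)\ni0$.

Let $\zeta=\Pi_{\mathcal N}(\xi+p)$, and consider the event
$$\mathcal E=\big\{\|\zeta-\xi-p\|\le2\sqrt\nu\ \text{ and }\ \langle\xi,y-x^*\rangle\le\|y-x^*\|\big\}.$$
By Markov's inequality and the normal tail, $\Pr(\mathcal E)\ge\frac34-0.16>\frac12$. On $\mathcal E$, Lemma 2 gives
$$\sigma\langle\zeta,y-x^*\rangle\le\sigma\pi(y)+3G\|y-x^*\|\le\Delta/8 .$$
Also $\langle\zeta,x-x^*\rangle\ge0$ for $x\in Q$. Together these show that $8\sigma\zeta\in K$, and hence $\zeta\in L/4$.

So $Y=\mathrm{dist}(\xi+p,L/4)$ has median at most $2\sqrt\nu$. By (F3), $\mathbb EY\le3\sqrt\nu$ and $\mathbb EY^2\le10\nu$. Jensen's inequality gives $\mathrm{dist}(p,L/4)\le3\sqrt\nu$, which completes a).

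For b), note that $\|b/2-p\|\le\sqrt\nu/2$ and $\lambda L\supseteq L$. Therefore
$$\mathbb E\,\mathrm{dist}^2(\xi+b/2,\ \lambda L/4)\le(\sqrt{10}+\tfrac12)^2\nu\le16\nu .$$
Lemma 1, applied to $\lambda L$, bounds the displacement of the mean by $8\sqrt\nu$. It also bounds $d\log\gamma_b(\lambda L)/d\log\lambda$ by $64\nu$. Integration gives b).

For c), write $\xi+b=(\xi+p)+p+(g-a)/\sigma$. On $\mathcal E$, this point is within $6\sqrt\nu$ of $L/2$. The set $L$ contains the ball of radius $\Delta/(2\sigma D)$ about the origin. So $\gamma_b(\lambda L)\ge\frac12$ for
$$\lambda=1+12GD/\Delta\le1+D\sqrt{\alpha/\Delta}.$$
Now apply b). ∎

*Proof of Lemma 4.* At initialization, smoothness and convexity give
$$F(y)\le F(x_0)+\langle\nabla F(x_0),x^*-x_0\rangle+\tfrac\beta2D^2\le F(x^*)+\Delta/2 .$$
A descent step lowers $F$ by at least $\rho$, so it preserves admissibility.

Consider a reduction with $y$ admissible. By Lemma 3b, (F2) and centrality,
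$$\|w-\nabla f(y)-258\,\sigma p\|\le8G+\sigma/10\le9G .$$
The test in line 6 gives $\langle w,y-x^*\rangle\le\langle w,y-v\rangle\le\Delta$. By convexity and Lemma 2,
$$h(y)+258\,\sigma\pi(y)\le\Delta+9\Delta/800 .$$
Using $\sigma\pi(y)\ge-\Delta/800$, we obtain $h(y)+128\,\sigma\pi(y)\le2\Delta$. This is admissibility for the new parameters $\Delta/4$ and $\sigma/2$.

Within a phase, $F(y)-F(x^*)$ stays in $[-\Delta,8\Delta]$. So the descent steps have $\sum\rho\le9\Delta$. By (5) and the test in line 4, each of them satisfies
$$\max\{1,\ \beta\|z-y\|/G\}\le2\beta\rho/G^2 .$$
The right-hand sides sum to at most $18\beta\Delta/G^2=O(\kappa)$. ∎

*Proof of Lemma 5.* Let $\chi=1$ if the first query causes a reduction, and $\chi=0$ otherwise. Then $\sigma'=2^{-\chi}\sigma$. By Lemma 4, both $y$ and $y'$ are admissible for $\Delta'$. In particular $G'\|y-y'\|\le\Delta'/400$.

Let $W$ follow the conditioned Gaussian of the second query. Convexity and Lemma 2 give $\langle g',y-y'\rangle\le F'(y)-F'(y')\le9\Delta'$. By Lemmas 2 and 3b,
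$$\mathbb E\langle W,y-y'\rangle\le9\Delta'+2\sigma'\big(\pi(y)-\pi(y')\big)+8G'\|y-y'\|\le9.1\,\Delta'.$$
By (F2), the standard deviation of $\langle W,y-y'\rangle$ is at most $\Delta'/400$. So $\langle W,y-y'\rangle\le10\Delta'$ with probability at least $\frac12$. In that event, every $x\in Q\subseteq Q'$ satisfies
$$\langle W,x-y\rangle=\langle W,x-y'\rangle-\langle W,y-y'\rangle\ge-11\Delta ,$$
which means that $W\in11K$.

Since $2a\in K$, we have $11K+20a\subseteq21K$. Thus $(11K-a)/\sigma'\subseteq42L$, and
$$Z'\le2\,\gamma_{b_1}(42L),\qquad\text{where }\ b_1=(g'-a)/\sigma'+2p .$$
From the definitions of $g$ and $g'$,
$$b_1-b=\frac{\nabla f(y')-\nabla f(y)}{\sigma'}+\chi\Big(\frac{g-a}\sigma-256\,p\Big).$$

The vector $p$ may be long, so we absorb most of it into the set. Put $p_0=\Pi_{L/4}(p)$ and $b_2=b_1+256\chi p_0$. Because $256p_0\in64L$, we have $\gamma_{b_1}(42L)\le\gamma_{b_2}(106L)$. By Lemma 3a,
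$$\|b_2-b\|\le\sqrt\nu\,\big(\beta\|y'-y\|/G'+769\big).$$
Finally, the concavity in (F2) and Lemma 3b give
$$\log\gamma_{b_2}(106L)\le\log\gamma_b(106L)+8\sqrt\nu\|b_2-b\|\le\log Z+64\nu\log106+8\sqrt\nu\|b_2-b\| .$$
Combining these bounds proves the lemma. ∎

## B Proof of the Lower Bounds

We use the following consequence of [22, Theorem IV.2]. Consider convex functions on $[-1,1]^k$ that are $1$-Lipschitz in $\ell_\infty$. For $t$ below an absolute constant, any randomized algorithm that finds a $t$-minimizer with probability at least $\frac12$ needs $\Omega(k\log\frac1t)$ calls to a value and subgradient oracle in the worst case.

**Lemma 6.** *Let $d\ge2$ and $0<\omega\le c_0/d$, where $c_0$ is a small absolute constant. Consider compact convex sets $\mathcal P_0\subset\mathbb R^d$ on which $2\le\|x\|\le1/\omega$. Let $\theta$ be the unit vector in the direction of the minimum-norm point of $\mathcal P_0$. Suppose an algorithm makes $T$ LMO calls and lists at most $T+1$ unit vectors, and that on every such set one of them is within $\omega$ of $\theta$ with probability at least $\frac12$. Then $T=\Omega(d\log\frac1\omega)$.*

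*Proof.* Let $\phi$ be a function as above on $[-1,1]^{d-1}$. After one query we may assume that $\phi(0)=0$. Put
$$t=\omega^{1/4},\qquad M=4/t,\qquad S=2\sqrt{d/t}.$$
Consider the pairs $(a,\phi(u)-\langle a,u\rangle)$ with $u$ in the open cube and $a\in\partial\phi(u)$. Each such pair $(a,b)$ has $\|a\|_1\le1$ and $b\in[-2,0]$. Let $A$ be the closure of this set of pairs, together with the *explicit* pairs $(\pm Me_i,2-M)$. Define
$$\psi(u)=\max_{(a,b)\in A}\big(\langle a,u\rangle+b\big),\qquad\mathcal P_0=\mathrm{conv}\{(-Sa,\ 2-b):(a,b)\in A\}.$$

On the open cube, $\psi(u)=\max\{\phi(u),\ M(\|u\|_\infty-1)+2\}$. Elsewhere $\psi$ equals the second term, which is at least $2$ there. So $\psi^*:=\min\psi\in[-1,0]$ is attained in the cube. Scaling a minimizer of $\phi$ by $1-t$ shows that $\psi^*\le\min\phi+t$. Every point of $\mathcal P_0$ has last coordinate at least $2$ and norm at most $2SM\le1/\omega$.

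An LMO query $(z,\tau)$ asks us to maximize $S\langle a,z\rangle+b\tau$ over $A$. If $\tau>0$ and $Sz/\tau$ lies in the open cube, one call to the oracle for $\phi$ answers it. In all other cases an explicit pair is optimal. For $\tau>0$, the minimum of $\langle(z,\tau),\cdot\rangle$ over $\mathcal P_0$ is $\tau(2-\psi(Sz/\tau))$.

Write $\theta=(z,\tau)$, where $0<\tau\le1$, and put $u=Sz/\tau$. The distance from $0$ to $\mathcal P_0$ equals $\max_{\|w\|=1}\min_{x\in\mathcal P_0}\langle w,x\rangle$, and the maximum is attained at $\theta$. Comparing with the direction given by a minimizer of $\psi$, we get
$$\tau(2-\psi(u))\ge\frac{2-\psi^*}{\sqrt{1+d/S^2}}\ge2-\psi^*-t .$$
Hence $\psi(u)\le\psi^*+t$. So $u$ lies in the cube and is a $2t$-minimizer of $\phi$. The distance is at least $2$ and $\psi\ge-1$, so $\tau\ge\frac23$.

If $(\hat z,\hat\tau)$ is within $\omega$ of $\theta$, then $\|S\hat z/\hat\tau-u\|_\infty\le6S\omega\le t$. For each listed vector with $\hat\tau>0$, clip $S\hat z/\hat\tau$ to the cube and evaluate $\phi$ there. With probability at least $\frac12$, the best of these points is a $3t$-minimizer. We have made at most $2T+2$ calls, so [22] gives the claim. ∎

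*Proof of Theorem 3.* By scaling, only the ratio $D^2/\epsilon$ matters.

**a)** Take $\mathcal P=\mathcal P_0$, $f(x)=\frac12\|x\|^2$, $D=2/\omega$ and $\epsilon=\omega^2/2$. An $\epsilon$-solution is within $\omega$ of $x^*$. Since $\|x^*\|\ge2$, its normalization is within $\omega$ of $\theta$. We have $D^2/\epsilon=8\omega^{-4}$, so Lemma 6 gives the claim.

**b)** Put $k=r-1$, $\ell=q-k$ and $d=k\ell\ge rq/4$. Identify $\mathbb R^d$ with the $\ell\times k$ matrices, and let $\mathcal P_0,\theta,\omega$ be as in Lemma 6. Suppose an algorithm makes $T$ calls. We may assume $T\le\omega^{-2}$, since otherwise $T\ge d\log\frac1\omega$ already.

*Construction.* Let $\mathcal P_1$ be the sum of $\mathcal P_0$ and the ball of radius $\frac12$. Its minimum-norm point is $\varrho\theta$ for some $\varrho\ge\frac32$. Set
$$s=\frac{\omega^2}4,\quad R=\frac2\omega,\quad\tau=\Big(\frac{100\,\ell R}{\omega^2}\Big)^2,\quad\Theta=\tau+R^2,\quad\eta=\frac{\sqrt s}\Theta,$$
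$$X(U,W)=\begin{pmatrix}I_k&\eta U^\top\\ \eta U&\eta^2W\end{pmatrix}.$$
Draw $z$ uniformly from the unit sphere of $\mathbb R^\ell$, and define
$$U^*=(\varrho-s)\theta,\qquad W^*=U^*U^{*\top}+\tau zz^\top,\qquad X^*=X(U^*,W^*),$$
$$\mathcal P^-=\{X(U,R^2I+W):U\in\mathcal P_1,\ W\succeq0,\ \mathrm{tr}\,W\le\Theta\},\qquad\mathcal P=\mathrm{conv}(\mathcal P^-\cup\{X^*\}).$$
Schur complements show that $\mathcal P\subset\mathbb S^q_+$ and $\mathrm{rank}(X^*)=k+1=r$. Also $\|W^*\|\le\mathrm{tr}\,W^*\le\Theta$.

Let $f(X)=\frac12\|X-X(0,0)\|^2$. Every $U\in\mathcal P_1$ has $\langle\theta,U\rangle\ge\varrho$. So every $V\in\mathcal P^-$ satisfies
$$\langle\nabla f(X^*),V-X^*\rangle\ge2\eta^2(\varrho-s)s-\eta^4\Theta^2\ge0 ,$$
and $X^*$ is the optimum.

An LMO for $\mathcal P^-$ costs one LMO call for $\mathcal P_0$ and does not involve $z$. The LMO for $\mathcal P$ returns the same answer unless $X^*$ is strictly better.

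*The optimum stays hidden.* Fix a query with lower-left block $B$ and lower-right block $E$. Let $E_+$ be the positive part of $E$, let $u$ be a top unit eigenvector of $E_+$, and put $\lambda_-=\min\{0,\lambda_{\min}(E)\}$. Suppose that

$$\tau\langle z,u\rangle^2\ge\ell R^2 .\tag{6}$$

Then
$$\langle E,W^*\rangle\ge\tau z^\top E_+z+\lambda_-\Theta\ge R^2\,\mathrm{tr}\,E+\lambda_-\Theta=\min_{W\succeq0,\ \mathrm{tr}W\le\Theta}\langle E,R^2I+W\rangle .$$
So $X^*$ can be strictly better only if $\langle B,U^*\rangle<\min_{U\in\mathcal P_1}\langle B,U\rangle$. In that case $B\ne0$; put $\hat B=B/\|B\|$. The set $\mathcal P_1$ contains the ball of radius $\frac12$ about $(\varrho+\frac12)\theta$, so $(\frac12+s)\langle\hat B,\theta\rangle>\frac12$. It follows that $\|\hat B-\theta\|^2\le4s=\omega^2$.

For a fixed unit vector $u$ we have $\Pr(|\langle z,u\rangle|<t)\le t\sqrt\ell$. Hence (6) fails with probability at most $\omega^2/100$.

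*Reduction.* Set $\epsilon=\eta^2\omega^2/8$, and run the algorithm for at most $T$ calls against the LMO for $\mathcal P^-$. List the normalized nonzero lower-left blocks of its queries and of its output. This run is independent of $z$, so (6) holds for all its queries with probability at least $0.99$.

In that event, either a listed query is within $\omega$ of $\theta$, or the run coincides with the run on $\mathcal P$. The run on $\mathcal P$ succeeds with probability at least $\frac23$. A successful output is within $\sqrt{2\epsilon}=\eta\omega/2$ of $X^*$. Since $\|U^*\|\ge1$, its normalized block is within $\omega$ of $\theta$.

The list therefore contains a vector within $\omega$ of $\theta$ with probability at least $\frac23-0.01>\frac12$. By Lemma 6, $T=\Omega(rq\log\frac1\omega)$.

Finally, $\ell\le d\le1/\omega$, so $\mathrm{diam}(\mathcal P)^2/\epsilon\le\omega^{-C_1}$ for an absolute constant $C_1$. Given a target ratio $D^2/\epsilon\ge q^C$, choose $\omega=(D^2/\epsilon)^{-1/C_1}$. For large enough $C$ this satisfies $\omega\le c_0/d$, which completes the proof. ∎
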